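# AN INERTIAL SELF-ADAPTIVE ALGORITHM WITH AN ORDER-OPTIMAL JUMP BOUND FOR A SPLIT EQUILIBRIUM PROBLEM AND AN INFINITE FAMILY OF STRICT PSEUDO-CONTRACTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a monotone split equilibrium problem and an infinite family of strict pseudo-contractions with a common solution in Hilbert spaces. One solution is selected by the variational inequality for $D-\gamma f$, where $D$ is self-adjoint and strongly positive with coefficient $\bar\gamma$, $f$ is a $\rho$-contraction, and $\kappa=\gamma\rho/\bar\gamma\in(0,1)$. We give an inertial algorithm that uses no operator norm, converges strongly to this solution, and makes only $O(\varepsilon^{-\pi/\arccos\kappa})$ jumps of size $\varepsilon$ during its whole run. Apart from a scale factor, the bound is independent of the bifunctions, the linear operator and the mappings. No error bound is assumed. In $\ell_2$, this order is optimal among convergent deterministic methods that inspect finitely many of the mappings per iterate. Applications to viscosity iterations and nonlinear Galerkin approximations are included.

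**Keywords.** Split equilibrium problem; Strict pseudo-contraction; Viscosity approximation; Jump inequality; Metastability.

## 1. INTRODUCTION

Let $C$ be a nonempty closed convex subset of a real Hilbert space. Given $F:C\times C\to\mathbb R$, the Equilibrium Problem of Blum and Oettli [1] asks for a point of
$$EP(F)=\{x\in C: F(x,y)\ge0\ \ \forall y\in C\}.$$
The fixed point set of a mapping $S$ is written $F(S)$.

The Split Equilibrium Problem (SEP), studied by Kazmi and Rizvi [2], couples bifunctions $F_1$ on $C\subset H_1$ and $F_2$ on $Q\subset H_2$ through a bounded linear operator $A:H_1\to H_2$. Its solution set is
$$SEP(F_1,F_2)=\{x\in EP(F_1):Ax\in EP(F_2)\}.$$

In 2000, Moudafi [3] introduced the viscosity method for a nonexpansive mapping $T$ and a contraction $f$. In the form analysed by Xu [4], it reads
$$x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)Tx_n. \tag{1.1}$$
Marino and Xu [5] later incorporated a strongly positive operator $D$.

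In 2021, Alakoya, Owolabi and Mewomo [6] treated the set $\Omega=SEP(F_1,F_2)\cap\bigcap_{i\ge1}F(S_i)$, where the $S_i$ are strict pseudo-contractions, by the scheme
$$\begin{aligned}
w_n&=x_n+\theta_n(x_n-x_{n-1}),\\
z_n&=T^{F_1}_{r_n}\big(w_n+\gamma_nA^*(T^{F_2}_{s_n}-I)Aw_n\big),\\
x_{n+1}&=\alpha_n\gamma f(x_n)+(I-\alpha_nD)[(1-\beta_n)z_n+\beta_nW_nz_n].
\end{aligned}\tag{1.2}$$
Here $W_n$ is built from $S_1,\dots,S_n$, the step $\gamma_n$ is computed without $\|A\|$, and $\theta_n\|x_n-x_{n-1}\|=o(\alpha_n)$. Their main theorem, which also takes $F_2$ upper semicontinuous in its first argument, asserts strong convergence to the point $\hat x$ determined by
$$\hat x\in\Omega,\qquad \langle (D-\gamma f)\hat x,\,x-\hat x\rangle\ge0\quad\forall x\in\Omega. \tag{1.3}$$

That conclusion is qualitative. For related schemes, recent work admits vanishing resolvent parameters [7] and more general weights in $W_n$ [8]. Sulaver [8] also obtains rates in norm, under a Hölder error bound. Without an extra hypothesis, no uniform rate in norm exists (Remark 3.2).

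Two forms of quantitative convergence remain possible. A *rate of metastability* says how soon one meets a long interval on which the sequence is almost constant. Such rates were found by Kohlenbach [9] for constant $f$, by Körnlein [10] for the hybrid steepest descent method, and by Kohlenbach and Pinto [11] for viscosity methods. A *jump bound* limits the total number of moves of size $\varepsilon$, and is stronger information [12]. Jump bounds of order $\varepsilon^{-2}$ are known for linear ergodic averages in Hilbert space [13, 14]. For the implicit viscosity path with constant $f$, they follow from the monotonicity argument used in [9]. That argument relies on $I-f$ being a gradient, and we know of no sharp jump bound for general contractions.

This leads to a question. *Can (1.3) be solved with a jump bound that is uniform in $A$, $F_1$, $F_2$ and $\{S_i\}$, and what is the best such bound?*

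We answer both parts. For self-adjoint $D$ with coefficient $\bar\gamma$ and a $\rho$-contraction $f$ with $0<\gamma\rho<\bar\gamma$, the optimal order is
$$\varepsilon^{-p},\qquad p=\frac{\pi}{\arccos(\gamma\rho/\bar\gamma)}.$$
Theorem 3.1 attains it with an inertial self-adaptive algorithm, without the additional semicontinuity of $F_2$. Theorem 3.2 gives the matching lower bound in $\ell_2$ for deterministic methods that inspect finitely many $S_i$ per iterate. Corollary 3.2 covers non-self-adjoint $D$, with a different exponent. Unlike (1.2), our algorithm fixes the resolvent parameters and finds its step by backtracking. Some change is necessary, since under the conditions of [6] the scheme (1.2) has no uniform jump bound (Example 5.1).

The main new tool is Lemma 3.1. Its closest predecessor is Feischl's quasi-orthogonality theorem for linear Galerkin methods [15], proved through matrix factorizations. Our proof combines two classical facts: a one-sided fractional difference has a sectorial symbol, and contractions decrease difference energies. Following a regularization path goes back to Browder [16] and Bruck [17]. A cocoercivity test for the step was used by Diakonikolas [18], and our test for the inertial term resembles adaptive restarting [19]. The matrix in the lower bound is the classical Toeplitz matrix with one Fisher–Hartwig jump [20].

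## 2. PRELIMINARIES

Let $H$ be a real Hilbert space, and let $P_C$ be the metric projection onto a nonempty closed convex set $C\subset H$.

An operator $\Phi:H\to H$ is *$\eta$-strongly monotone* if $\langle\Phi x-\Phi y,x-y\rangle\ge\eta\|x-y\|^2$ for all $x,y$, where $\eta>0$. In that case
$$\eta\|x-y\|\le\|\Phi x-\Phi y\|. \tag{2.1}$$
If $\Phi$ is also Lipschitz, the contraction principle shows that its variational inequality over any nonempty closed convex set has exactly one solution. In particular, $\Phi$ has exactly one zero.

If $U:H\to H$ is nonexpansive, then $I-U$ is monotone and $2$-Lipschitz, and
$$\langle x-Ux,x-z\rangle\ge\tfrac12\|x-Ux\|^2\qquad(x\in H,\ z\in F(U)). \tag{2.2}$$

**Definition 2.1.** A mapping $S:C\to C$ is a *$\nu$-strict pseudo-contraction*, where $0\le\nu<1$, if
$$\|Sx-Sy\|^2\le\|x-y\|^2+\nu\|(I-S)x-(I-S)y\|^2\qquad(x,y\in C).$$

**Definition 2.2.** For a sequence $x=\{x_n\}_{n\ge1}$ in $H$ and $N\ge1$, put
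$$V_N(x)=\sup_{m_0\le m_1\le\dots\le m_N}\Big(\sum_{j=1}^N\|x_{m_j}-x_{m_{j-1}}\|^2\Big)^{1/2}.$$
The *number of $\varepsilon$-jumps* $J_\varepsilon(x)$ is the supremum of all $J\ge0$ for which there are indices $m_1<n_1\le m_2<n_2\le\dots\le m_J<n_J$ with $\|x_{n_j}-x_{m_j}\|\ge\varepsilon$ for every $j$.

Each $V_N$ is subadditive. A sequence is Cauchy exactly when $J_\varepsilon$ is finite for all $\varepsilon>0$.

**Lemma 2.1.** *Let $0\le\beta<1/2$. If $V_N(x)\le KN^\beta$ for all $N$, then $J_\varepsilon(x)\le(\sqrt2K/\varepsilon)^{2/(1-2\beta)}$.*

*Proof.* If there are $J\ge1$ jumps, then $J\varepsilon^2\le V_{2J}(x)^2\le2K^2J^{2\beta}$. ∎

**Lemma 2.2.** *Partition $\mathbb N$ into consecutive finite intervals $I_1,I_2,\dots$. Suppose that $\|y_n\|\le a_k$ on $I_k$ and $\sum_{n,n+1\in I_k}\|y_{n+1}-y_n\|\le\ell_k$. Then, for every $N$,*
$$V_N(y)^2\le\sum_k(2a_k\ell_k+4a_k^2).$$

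*Proof.* Fix $m_0\le\dots\le m_N$. The increments with both ends in $I_k$ have norms at most $2a_k$, and these norms sum to at most $\ell_k$. An increment from $I_k$ to a later interval $I_{k'}$ has squared norm at most $2a_k^2+2a_{k'}^2$. Each interval is left at most once and entered at most once. ∎

**Lemma 2.3** ([21]). *If $S:C\to C$ is a $\nu$-strict pseudo-contraction and $t\in[\nu,1)$, then $tI+(1-t)S$ is nonexpansive and has fixed point set $F(S)$.*

**Assumption 2.1.** A bifunction $F:C\times C\to\mathbb R$ is required to satisfy, for all $x,y,z\in C$:

- (A1) $F(x,x)=0$;
- (A2) $F(x,y)+F(y,x)\le0$;
- (A3) $\limsup_{t\downarrow0}F(x+t(z-x),y)\le F(x,y)$;
- (A4) $F(x,\cdot)$ is convex and lower semicontinuous.

**Lemma 2.4** ([1, 22]). *Under Assumption 2.1, for each $r>0$ and $x\in H$ there is exactly one $z=T^F_rx\in C$ such that*
$$F(z,y)+\tfrac1r\langle y-z,z-x\rangle\ge0\quad\forall y\in C.$$
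*The mapping $T_r^F$ is firmly nonexpansive, and its fixed point set is $EP(F)$.*

## 3. MAIN RESULTS

The following data are fixed in this section.

- $C\subset H_1$ and $Q\subset H_2$ are nonempty closed convex subsets of real Hilbert spaces, and $A:H_1\to H_2$ is bounded and linear.
- $F_1:C\times C\to\mathbb R$ and $F_2:Q\times Q\to\mathbb R$ satisfy Assumption 2.1.
- Each $S_i:C\to C$ is a $\nu_i$-strict pseudo-contraction, and $\Omega=SEP(F_1,F_2)\cap\bigcap_{i\ge1}F(S_i)\ne\emptyset$.
- $D$ is a bounded self-adjoint operator on $H_1$ with $\langle Dx,x\rangle\ge\bar\gamma\|x\|^2$.
- $f:H_1\to H_1$ is $\rho$-Lipschitz, $\rho\in(0,1)$, and $0<\gamma<\bar\gamma/\rho$.

Set
$$G=D-\gamma f,\qquad\eta=\bar\gamma-\gamma\rho,\qquad L=\|D\|+\gamma\rho,$$
$$\kappa=\frac{\gamma\rho}{\bar\gamma},\qquad\beta=\frac{\arcsin\kappa}{\pi}\in(0,\tfrac12),\qquad p=\frac2{1-2\beta}=\frac\pi{\arccos\kappa}.$$
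The operator $G$ is $\eta$-strongly monotone and $L$-Lipschitz, and $\Omega$ is closed and convex. Hence (1.3) has a unique solution $\hat x=P_\Omega(I-D+\gamma f)\hat x$.

The parameters are subject to two conditions:

- (C1) $r,s>0$, and $t_i\in[\nu_i,1)$ for all $i$;
- (C2) $\theta\in[0,1)$, $\delta>0$ and $\alpha_0>0$.

By Lemma 2.3, $U_i=(t_iI+(1-t_i)S_i)P_C$ is nonexpansive. It maps $H_1$ into $C$, so $F(U_i)=F(S_i)$. Define
$$B_k=(I-T_r^{F_1})+A^*(I-T_s^{F_2})A+\sum_{i=1}^k2^{-i}(I-U_i).$$

**Algorithm 3.1.**

**Step 0.** Take $x_0=x_1\in H_1$ and $\mu\in(0,1]$ with $\mu\|B_1x_1\|\le\delta$. Write $\Phi_k=G+k\mu B_k$. Set $n=1$ and $k_1=1$.

**Step 1.** With $k=k_n$, choose $\theta_n\in[0,\theta]$ such that
$$w_n=x_n+\theta_n(x_n-x_{n-1})\quad\text{satisfies}\quad\|\Phi_kw_n\|\le\|\Phi_kx_n\|.$$

**Step 2.** Let $\alpha_n$ be the largest $\alpha\in\{2^{-j}\alpha_{n-1}:j\ge0\}$ for which $y=w_n-\alpha\Phi_kw_n$ satisfies
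$$\alpha\|\Phi_ky-\Phi_kw_n\|^2\le\langle\Phi_ky-\Phi_kw_n,\,y-w_n\rangle. \tag{3.1}$$

**Step 3.** Compute $x_{n+1}=w_n-\alpha_n\Phi_kw_n$, that is,
$$x_{n+1}=\alpha_n\gamma f(w_n)+(I-\alpha_nD)w_n-\alpha_nk\mu B_kw_n.$$

**Step 4.** Put $k_{n+1}=k+1$ if $\|\Phi_kx_{n+1}\|\le\delta/k$, and $k_{n+1}=k$ otherwise. Increase $n$ by one and go to Step 1.

**Remark 3.1.** In Step 1 one may try $\theta_n=\theta$ and fall back on $\theta_n=0$, which is always admissible. Iteration $n$ involves only $S_1,\dots,S_{k_n}$, and $k_n\le n$. No step uses $\|A\|$.

We begin with the inequality that determines the exponent.

**Lemma 3.1.** *Let $q_0,\dots,q_N\in H_1$ satisfy*
$$\langle Gq_i,q_j-q_i\rangle\ge0\qquad(0\le i<j\le N). \tag{3.2}$$
*Then*
$$\Big(\sum_{j=1}^N\|q_j-q_{j-1}\|^2\Big)^{1/2}\le\frac6\eta\,\|Gq_N\|\,N^\beta .$$

*Proof.* **Reduction.** Equip $H_1$ with the inner product $\langle x,y\rangle_D=\langle Dx,y\rangle$. Then
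$$\|x\|\le\bar\gamma^{-1/2}\|x\|_D,\qquad\|D^{-1}x\|_D\le\bar\gamma^{-1/2}\|x\|.$$
So $h=\gamma D^{-1}f$ is $\kappa$-Lipschitz in the new norm, and (3.2) holds for $D^{-1}G=I-h$ in the new inner product. Since $\bar\gamma(1-\kappa)=\eta$, it suffices to treat $G=I-h$, with $h$ $\kappa$-Lipschitz and $\eta=1-\kappa$.

Put $g=Gq_N$. Define $u_j=q_j-q_N$ for $0\le j<N$, and $u_j=0$ for all other $j\in\mathbb Z$. Put $v_j=h(q_N+u_j)-h(q_N)$. Both sequences vanish outside $\{0,\dots,N-1\}$, and
$$\|v_i-v_j\|\le\kappa\|u_i-u_j\|\qquad(i,j\in\mathbb Z). \tag{3.3}$$
For $0\le j<N$, (3.2) gives $\eta\|u_j\|^2\le\langle Gq_j-g,u_j\rangle\le-\langle g,u_j\rangle$. Hence
$$\|u_j\|\le\|g\|/\eta. \tag{3.4}$$

Let $\sigma=1-2\beta\in(0,1)$, so that $\cos(\sigma\pi/2)=\kappa$. On the closed unit disc, the binomial series has the form
$$(1-z)^\sigma=1-\sum_{k\ge1}c_kz^k,\qquad c_k>0,\qquad\sum_{k\ge1}c_k=1.$$
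Define
$$(\Lambda u)_j=\sum_{k\ge1}c_k(u_j-u_{j+k}),\qquad E=\sum_{j\in\mathbb Z}\langle u_j-v_j,(\Lambda u)_j\rangle .$$

**Upper bound for $E$.** Let $0\le j<N$. Then $u_j-v_j=Gq_j-g$ and $u_j-u_{j+k}=q_j-q_{\min\{j+k,N\}}$. Thus $\langle Gq_j,(\Lambda u)_j\rangle\le0$ by (3.2), and
$$E\le-\Big\langle g,\sum_{j=0}^{N-1}(\Lambda u)_j\Big\rangle=-\sum_{j=0}^{N-1}a_j\langle g,u_j\rangle,\qquad a_j=1-\sum_{k=1}^jc_k\ge0 .$$
The $a_j$ are the Taylor coefficients of $(1-z)^{\sigma-1}$. So $\sum_{j<N}a_j$ is the coefficient of $z^{N-1}$ in $(1-z)^{-1-2\beta}$, namely
$$\prod_{l=1}^{N-1}\Big(1+\frac{2\beta}l\Big)\le e^{2\beta(1+\ln N)}\le eN^{2\beta}.$$
Together with (3.4), this gives
$$E\le e\,\|g\|^2N^{2\beta}/\eta. \tag{3.5}$$

**Lower bound for $E$.** In the complexification of $H_1$, let $\hat u(\xi)=\sum_ju_je^{-\mathrm ij\xi}$, and define $\hat v$ in the same way. The integrals below are over $[-\pi,\pi]$ with respect to $d\xi/2\pi$.

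The transform of $\Lambda u$ is $m\hat u$, where $m(\xi)=(1-e^{\mathrm i\xi})^\sigma$. With $\omega=|1-e^{\mathrm i\xi}|$ and $\varphi=\sigma(\pi-|\xi|)/2$, we have
$$|m|=\omega^\sigma,\qquad\operatorname{Re}m=|m|\cos\varphi=\sum_{k\ge1}c_k(1-\cos k\xi).$$
Parseval's identity gives
$$\int\operatorname{Re}m\,\|\hat u\|^2=\frac12\sum_{k\ge1}c_k\sum_{j\in\mathbb Z}\|u_j-u_{j+k}\|^2,$$
and likewise for $v$. By (3.3),
$$\int\operatorname{Re}m\,\|\hat v\|^2\le\kappa^2\int\operatorname{Re}m\,\|\hat u\|^2. \tag{3.6}$$
For $\xi\ne0$, the arithmetic–geometric mean inequality yields
$$|m|\,\|\hat u\|\,\|\hat v\|\le\frac{\operatorname{Re}m}{2\kappa^2}\|\hat v\|^2+\frac{\kappa^2|m|}{2\cos\varphi}\|\hat u\|^2 .$$
Using Parseval's identity again, and then (3.6), we obtain
$$E\ge\int\big(\operatorname{Re}m\,\|\hat u\|^2-|m|\,\|\hat u\|\,\|\hat v\|\big)\ge\int|m|\,\frac{\cos^2\varphi-\kappa^2}{2\cos\varphi}\,\|\hat u\|^2 .$$

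As a function of $|\xi|\in[0,\pi]$, $\cos\varphi$ is concave, with end values $\kappa$ and $1$. Hence $\cos\varphi-\kappa\ge\eta|\xi|/\pi\ge\eta\omega/\pi$. Also $(\cos\varphi+\kappa)/\cos\varphi\ge1$, and $|m|\ge\omega/2$ because $\omega\le2$. Therefore
$$E\ge\frac\eta{4\pi}\int\omega^2\|\hat u\|^2=\frac\eta{4\pi}\sum_{j\in\mathbb Z}\|u_j-u_{j-1}\|^2\ge\frac\eta{4\pi}\sum_{j=1}^N\|q_j-q_{j-1}\|^2 .$$
Comparing this with (3.5) and using $4\pi e<36$ completes the proof. ∎

**Lemma 3.2.** *Let $B:H_1\to H_1$ be monotone and Lipschitz, with zero set $\Omega$. Let $0\le\lambda_1<\lambda_2<\cdots$ tend to infinity, and let $q_k$ be the zero of $G+\lambda_kB$. Then*
$$\|q_k-\hat x\|\le\frac{\|G\hat x\|}\eta,\qquad V_N(q)\le\frac9\eta\|G\hat x\|N^\beta,\qquad q_k\to\hat x .$$

*Proof.* For $z\in\Omega$,
$$\langle Gq_k,z-q_k\rangle=\lambda_k\langle Bq_k-Bz,q_k-z\rangle\ge0. \tag{3.7}$$
Taking $z=\hat x$ and using strong monotonicity, as for (3.4), gives the first estimate.

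Let $i<j$ and $d=q_j-q_i$. The monotonicity of $G$ and $B$ gives
$$(\lambda_j-\lambda_i)\langle Gq_i,d\rangle\ge\lambda_j\langle Gq_i,d\rangle-\lambda_i\langle Gq_j,d\rangle=\lambda_i\lambda_j\langle Bq_j-Bq_i,d\rangle\ge0 .$$
By this and (3.7), every list $q_{m_0},\dots,q_{m_N},\hat x$ with $m_0\le\dots\le m_N$ satisfies (3.2). Lemma 3.1 and $6(N+1)^\beta\le9N^\beta$ give the second estimate.

By Lemma 2.1, $\{q_k\}$ has a strong limit $q_\infty$. Since $Bq_k=-Gq_k/\lambda_k\to0$, we have $q_\infty\in\Omega$. Passing to the limit in (3.7) shows that $q_\infty$ solves (1.3). ∎

We apply this to $B=\lim_kB_k$. The limit exists pointwise, because $\|x-U_ix\|\le2\|x-\hat x\|$. The same inequality gives
$$\|B_{k+1}x-B_kx\|\le2^{-k}\|x-\hat x\|,\qquad\|Bx-B_kx\|\le2^{1-k}\|x-\hat x\|. \tag{3.8}$$
The operators $B_k$ and $B$ are monotone and $(4+2\|A\|^2)$-Lipschitz, and they vanish on $\Omega$. By (2.2),
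$$2\langle Bx,x-\hat x\rangle\ge\|x-T_r^{F_1}x\|^2+\|Ax-T_s^{F_2}Ax\|^2+\sum_{i\ge1}2^{-i}\|x-U_ix\|^2 .$$
Thus the zero set of $B$ is exactly $\Omega$.

Until the end of the proof of Theorem 3.1, $q_k$ denotes the zero of $G+k\mu B$, and
$$R=\delta+\|Gx_1\|+\|G\hat x\|.$$

**Lemma 3.3.** *Step 2 terminates. With $k=k_n$,*
$$\|x_{n+1}-w_n\|\le\frac2\eta\big(\|\Phi_kx_n\|-\|\Phi_kx_{n+1}\|\big). \tag{3.9}$$
*Moreover, every set $I_k=\{n:k_n=k\}$ is a nonempty finite interval.*

*Proof.* The operator $\Phi_k$ is $\eta$-strongly monotone and Lipschitz with constant $L_k=L+k(4+2\|A\|^2)$. So (3.1) holds whenever $\alpha\le\eta/L_k^2$. Hence Step 2 terminates, and by induction
$$\alpha_n\ge\min\{\alpha_0,\eta/(2L_{k_n}^2)\}.$$

Let $d=x_{n+1}-w_n=-\alpha_n\Phi_kw_n$ and $\Delta=\Phi_kx_{n+1}-\Phi_kw_n$. By (3.1) and strong monotonicity,
$$\begin{aligned}\|\Phi_kx_{n+1}\|^2&=\|\Phi_kw_n\|^2-\frac2{\alpha_n}\langle\Delta,d\rangle+\|\Delta\|^2\\&\le\|\Phi_kw_n\|^2-\frac1{\alpha_n}\langle\Delta,d\rangle\le(1-\eta\alpha_n)\|\Phi_kw_n\|^2 .\end{aligned}$$
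Consequently
$$\|\Phi_kx_{n+1}\|\le(1-\eta\alpha_n/2)\|\Phi_kw_n\|=\|\Phi_kw_n\|-\tfrac\eta2\|d\|.$$
Combined with Step 1, this proves (3.9).

If $k_n$ remained equal to $k$ forever, these estimates would force $\|\Phi_kx_n\|\to0$. Step 4 would then increase $k_n$, a contradiction. ∎

**Lemma 3.4.** *Let $\ell_k=\sum_{n\in I_k}\|x_{n+1}-x_n\|$. There is a constant $c$, depending only on $\eta$, $L$ and $\theta$, such that*
$$\|x_n-q_k\|\le\frac{cR}k\quad(n\in I_k),\qquad\sum_{k\ge1}\ell_k^2\le c^2R^2 .$$

*Proof.* Let $n_k=\min I_k$ and $e_k=\|\Phi_kx_{n_k}\|$. Step 0 gives $e_1\le R$.

For $k\ge1$, the point $y=x_{n_{k+1}}$ satisfies $\|\Phi_ky\|\le\delta/k$. Since $\Phi_k\hat x=G\hat x$, (2.1) gives $\|y-\hat x\|\le R/\eta$. Hence
$$k\mu\|B_ky\|\le\delta+\|Gy\|\le(1+L/\eta)R.$$
Now $\Phi_{k+1}y=\Phi_ky+\mu B_ky+(k+1)\mu(B_{k+1}y-B_ky)$. By (3.8),
$$e_{k+1}\le\frac{(2+L/\eta)R}k+\frac{(k+1)2^{-k}R}\eta .$$
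As $(k+1)^22^{-k}\le3$, it follows that
$$e_k\le c'R/k\quad(k\ge1),\qquad c'=4+(2L+3)/\eta. \tag{3.10}$$

For $n\in I_k$, (3.9) implies $\|\Phi_kx_n\|\le e_k$. Lemma 3.2 and (3.8) give
$$\|\Phi_kq_k\|=k\mu\|B_kq_k-Bq_k\|\le k2^{1-k}R/\eta\le3R/(\eta k).$$
The first assertion now follows from (2.1).

For the second, let $d_k$ be the last term of the sum $\ell_k$, and let $d_0=\|x_1-x_0\|=0$. Sum the inequality
$$\|x_{n+1}-x_n\|\le\theta\|x_n-x_{n-1}\|+\|x_{n+1}-w_n\|$$
over $I_k$ and use (3.9). The result is $\ell_k\le\theta(\ell_k-d_k+d_{k-1})+2e_k/\eta$.

Put $b_0=0$ and $b_k=(1-\theta)\ell_k+\theta d_k$. Since $d_k\le b_k$, we get $b_k\le\theta b_{k-1}+2e_k/\eta$. Therefore
$$(1-\theta)\ell_k\le b_k\le\frac2\eta\sum_{j=1}^k\theta^{k-j}e_j .$$
Young's convolution inequality gives
$$\Big(\sum_k\ell_k^2\Big)^{1/2}\le\frac2{\eta(1-\theta)^2}\Big(\sum_ke_k^2\Big)^{1/2},$$
and (3.10) finishes the proof. ∎

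We can now prove the main theorem.

**Theorem 3.1.** *Under the standing assumptions of this section and (C1)–(C2), every sequence $x=\{x_n\}$ generated by Algorithm 3.1 converges strongly to $\hat x=P_\Omega(I-D+\gamma f)\hat x$. For all $N\ge1$ and $\varepsilon>0$,*
$$V_N(x)\le\frac9\eta\|G\hat x\|\,N^{(\arcsin\kappa)/\pi}+cR,\qquad J_\varepsilon(x)\le\Big(\frac{cR}\varepsilon\Big)^{\pi/\arccos\kappa}. \tag{3.11}$$
*Here $R=\delta+\|Gx_1\|+\|G\hat x\|$, and $c$ depends only on $\eta$, $L$ and $\theta$.*

*Proof.* Write $x_n=q_{k_n}+y_n$. By Lemma 3.3, $k_n$ is nondecreasing and tends to infinity. Lemma 3.2 gives $q_{k_n}\to\hat x$, and Lemma 3.4 gives $y_n\to0$. Hence $x_n\to\hat x$.

Inside $I_k$, the sequences $y$ and $x$ have the same increments. Apply Lemma 2.2 with the bounds $a_k=cR/k$ and $\ell_k$ from Lemma 3.4. After enlarging $c$, the Cauchy–Schwarz inequality gives $V_N(y)\le cR$ for all $N$.

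Since $V_N(\{q_{k_n}\})\le V_N(q)$, the first bound in (3.11) follows from Lemma 3.2. It implies $V_N(x)\le(9/\eta+c)RN^\beta$. Lemma 2.1 then gives the second bound, with a larger $c$. ∎

**Corollary 3.1.** *In Theorem 3.1, let $\varepsilon>0$ and $g:\mathbb N\to\mathbb N$. Put $\tilde g(n)=n+g(n)$ and $J=\lfloor(cR/\varepsilon)^p\rfloor$, and let $\tilde g^{(J)}$ denote the $J$-fold iterate. Then there is $n\le\tilde g^{(J)}(1)$ such that $\|x_i-x_j\|<\varepsilon$ for all $i,j\in[n,n+g(n)]$.*

*Proof.* The $J+1$ intervals $[\tilde g^{(l)}(1),\tilde g^{(l+1)}(1)]$, $0\le l\le J$, cannot all contain an $\varepsilon$-jump. ∎

This rate of metastability involves neither $\|A\|$ nor the constants $\nu_i$.

**Corollary 3.2.** *Replace $D-\gamma f$ by any $\eta_0$-strongly monotone and $L_0$-Lipschitz operator $G$, where $0<\eta_0<L_0$. Then Algorithm 3.1 converges strongly to the solution of the variational inequality for $G$ over $\Omega$, and*
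$$J_\varepsilon(x)\le(cR/\varepsilon)^{\pi/\arcsin(\eta_0/L_0)},$$
*with $c$ depending only on $\eta_0$, $L_0$ and $\theta$. In particular, this applies to $D-\gamma f$ when $D$ is not self-adjoint.*

*Proof.* Let $d=L_0^2/\eta_0$. Expanding the square shows that $I-G/d$ is Lipschitz with constant $\kappa=(1-\eta_0^2/L_0^2)^{1/2}$. Apply Theorem 3.1 with $D=dI$, $\gamma=\bar\gamma=d$ and $f=I-G/d$. In this representation, $\eta=d(1-\kappa)\ge\eta_0/2$. ∎

We turn to optimality. A *sequential method* assigns a sequence $\{x_n\}$ to each instance of the problem, subject to one restriction. For every instance and every $n$, there is an $m$ such that changing the mappings $S_i$ with $i>m$ leaves $x_1,\dots,x_n$ unchanged.

Such a method may know the inspected mappings and all other data completely, and may use unlimited memory and computation. Algorithm 3.1 and (1.2) are sequential once their free choices are made by deterministic rules from the data already inspected.

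**Theorem 3.2.** *Fix $\kappa\in(0,1)$, with $\beta$ and $p$ as above. Consider the instances in which $H_1=H_2=C=Q=\ell_2$, $A=D=I$, $\gamma=1$, $F_1=F_2=0$, $f$ is an affine $\kappa$-contraction with $\|f(0)\|=1$, and each $S_i$ is an orthogonal projection. Suppose that a sequential method, started at $x_1=0$, converges strongly to $\hat x$ on all these instances.*

*Then for every $N\ge1$ there is such an instance, with $\hat x=0$, on which*
$$V_N(x)\ge\tfrac12N^\beta .$$
*For every $\varepsilon\in(0,1/2]$ there is such an instance, with $\hat x=0$, on which*
$$J_\varepsilon(x)\ge\tfrac14(2\varepsilon)^{-p}.$$

On these instances $\|Gx_1\|=\|G\hat x\|=1$, so both orders in (3.11) are optimal.

*Proof.* **The contraction.** Let $X_n$ be the span of the first $n$ unit vectors, with $X_0=\{0\}$. Define a matrix $M$ on $X_N$ by
$$M_{jk}=\frac{\sin\pi\beta\,\cos\pi\beta}{\pi(k-j+\beta)}=\frac{\cos\pi\beta}{2\pi}\int_0^{2\pi}e^{\mathrm i\beta(\xi-\pi)}e^{\mathrm i(k-j)\xi}\,d\xi. \tag{3.12}$$
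For $|\phi|\le\pi\beta$,
$$|1-e^{\mathrm i\phi}\cos\pi\beta|^2=1-2\cos\phi\cos\pi\beta+\cos^2\pi\beta\le\sin^2\pi\beta=\kappa^2 .$$
By Parseval's identity, $\|I-M\|\le\kappa$ on $X_N$. Put
$$b=N^{-1/2}(1,\dots,1)\in X_N,\qquad f(x)=(I-M)P_{X_N}x+b .$$
Then $f$ is an affine $\kappa$-contraction with $\|f(0)\|=1$, and $Gx=Mx-b$ on $X_N$.

**The selected points.** For $0\le n\le N$, let $z_n$ solve the variational inequality for $G$ over $X_n$. Thus $z_0=0$, and $z_n$ is the unique point of $X_n$ with $(Mz_n)_j=N^{-1/2}$ for $1\le j\le n$.

For $n\ge1$, consider the partial fraction expansion
$$\prod_{j=1}^n\frac{j-t}{j+\beta-t}=1-\sum_{k=1}^n\frac{y_k}{k+\beta-t}.$$
Setting $t=j$ gives $\sum_ky_k/(k-j+\beta)=1$ for $1\le j\le n$. Hence
$$z_n=\frac{2\pi}{\sqrt N\,\sin2\pi\beta}\,(y_1,\dots,y_n,0,\dots).$$
Evaluating at the pole $t=n+\beta$ and using $1+\beta/l\ge(1+1/l)^\beta$, we find
$$y_n=\beta\prod_{l=1}^{n-1}\Big(1+\frac\beta l\Big)\ge\beta n^\beta .$$
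The $n$th coordinate of $z_{n-1}$ is zero, and $0<\sin2\pi\beta\le2\pi\beta$. Therefore
$$\|z_n-z_{n-1}\|\ge\frac{n^\beta}{\sqrt N},\qquad\sum_{n=1}^N\|z_n-z_{n-1}\|^2\ge\frac{N^{2\beta}}{1+2\beta}\ge\frac{N^{2\beta}}2. \tag{3.13}$$

**The family.** Fix $\tau>0$, and start with $S_i=P_{X_N}$ for all $i$. Suppose that the current family consists of projections onto spaces $X_l$ with $l\ge n$, and that $S_i=P_{X_n}$ for all large $i$. Then $\Omega=X_n$, so the method converges to $z_n$.

Choose an index $m_n$, later than all indices chosen before, with $\|x_{m_n}-z_n\|\le\tau$. If $n\ge1$, replace all $S_i$ of sufficiently large index by $P_{X_{n-1}}$. Because the method is sequential, this can be done without changing $x_1,\dots,x_{m_n}$.

Carry this out for $n=N,N-1,\dots,0$. The final instance has $\hat x=0$, and its run passes within $\tau$ of $z_N,\dots,z_0$, in this order. For small $\tau$, (3.13) gives $V_N(x)\ge N^\beta/2$.

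For the second assertion, take $N=\lfloor(2\varepsilon)^{-p}\rfloor\ge1$. If $N/2<n\le N$, then
$$\|z_n-z_{n-1}\|\ge2^{-1/2}N^{\beta-1/2}=2^{-1/2}N^{-1/p}\ge\sqrt2\,\varepsilon .$$
For small $\tau$, this yields $J_\varepsilon(x)\ge N/2\ge(2\varepsilon)^{-p}/4$. ∎

**Remark 3.2.** Take $N=1$ in this construction. The index $m_1$ can be arbitrarily large, while $\|x_{m_1}-\hat x\|\ge1-\tau$. So no convergent sequential method has a uniform rate in norm, even on this small class.

## 4. APPLICATIONS

The proofs of Lemmas 3.1 and 3.2 do not use the particular form of $\Omega$. We give two further uses of them.

**4.1. The classical viscosity iteration.** The same exponent governs (1.1) when the weights decay polynomially.

**Theorem 4.1.** *Let $T:H\to H$ be nonexpansive with $F(T)\neq\emptyset$, and let $f:H\to H$ be a $\kappa$-contraction, $\kappa\in(0,1)$. Put $\hat x=P_{F(T)}f(\hat x)$ and $R=\|x_1-\hat x\|+\|\hat x-f(\hat x)\|$. If $\alpha_n=n^{-a}$ with $0<a<1$, then the sequence (1.1) satisfies*
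$$V_N(x)\le cRN^{(\arcsin\kappa)/\pi},\qquad J_\varepsilon(x)\le(cR/\varepsilon)^{\pi/\arccos\kappa},$$
*where $c$ depends only on $\kappa$ and $a$.*

*Proof.* Let $\eta=1-\kappa$. The mapping $\Psi_n=\alpha_nf+(1-\alpha_n)T$ is a $(1-\eta\alpha_n)$-contraction. Its fixed point $q_n$ is the zero of $(I-f)+(n^a-1)(I-T)$. Lemma 3.2, with $\Omega=F(T)$, gives
$$V_N(q)\le9RN^\beta/\eta,\qquad\|q_n-\hat x\|\le R/\eta.$$
Induction gives $\|x_n-\hat x\|\le R/\eta$ as well.

On the ball of radius $R/\eta$ about $\hat x$, we have $\|f(x)-Tx\|\le2R/\eta$. Since $\alpha_n-\alpha_{n+1}\le\alpha_{n+1}/n$, it follows that $\|\Psi_{n+1}x-\Psi_nx\|\le2R\alpha_{n+1}/(\eta n)$ there. With $K=2R/\eta^2$, we obtain
$$\begin{aligned}\|q_{n+1}-q_n\|&\le K/n,\\
\|x_{n+1}-q_{n+1}\|&\le(1-\eta\alpha_n)\|x_n-q_n\|+K/n,\\
\|x_{n+2}-x_{n+1}\|&\le(1-\eta\alpha_{n+1})\|x_{n+1}-x_n\|+K\alpha_{n+1}/n.\end{aligned}$$
The last two recursions imply one of the form
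$$u_{n+1}\le(1-\tfrac\eta2n^{-a})u_n+Kn^{-a-b},\qquad u_1\le K,$$
with $b=1-a$ and $b=1$, respectively. Once $n^{1-a}\ge4/\eta$, the numbers $v_n=n^bu_n$ satisfy
$$v_{n+1}\le(1-\tfrac\eta4n^{-a})v_n+2Kn^{-a}\le\max\{v_n,8K/\eta\}.$$
For the earlier indices we use $u_n\le nK$. Hence $u_n\le cRn^{-b}$ for all $n$.

Thus $y_n=x_n-q_n$ satisfies $\|y_n\|\le cRn^{a-1}$ and $\|y_{n+1}-y_n\|\le cR/n$. Lemma 2.2 on the intervals $[2^{k-1},2^k)$ gives $V_N(y)\le cR$, with a larger $c$. Subadditivity and Lemma 2.1 finish the proof. ∎

**4.2. Nonlinear Galerkin approximations.** For uniformly inf-sup stable linear problems, Feischl [15] bounded the sum of $N$ consecutive squared Galerkin increments by a sublinear power of $N$ times the squared initial error. The next result is a counterpart for strongly monotone nonlinear operators, which need not have a potential.

**Theorem 4.2.** *Let $G:H\to H$ be $\eta_0$-strongly monotone and $L_0$-Lipschitz, where $0<\eta_0<L_0$, and let $Gu=0$. Let $K_0\subset K_1\subset\cdots$ be nonempty closed convex sets, and let $u_j$ solve the variational inequality for $G$ over $K_j$. Then, for all $m\ge0$ and $N\ge1$,*
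$$\sum_{j=m}^{m+N-1}\|u_{j+1}-u_j\|^2\le144\Big(\frac{L_0}{\eta_0}\Big)^2N^{\frac2\pi\arccos(\eta_0/L_0)}\,\|u-u_m\|^2 .$$
*With a constant depending only on $\eta_0/L_0$, the power of $N$ cannot be lowered, even for affine $G$ and subspaces $K_j$.*

*Proof.* The list $u_{m+N},\dots,u_m$ satisfies (3.2). Apply Lemma 3.1 in the representation from Corollary 3.2, using $\eta\ge\eta_0/2$ and $\|Gu_m\|\le L_0\|u-u_m\|$.

For sharpness, take $Gx=Mx-b$ on $X_N$ and $K_j=X_{\min\{j,N\}}$. By (3.12) and Parseval's identity, we may take $L_0=\cos\pi\beta$ and $\eta_0=\cos^2\pi\beta$. The stated power of $N$ is then $2\beta$. Since $\|u-u_0\|\le1/\eta_0$, the claim follows from (3.13). ∎

## 5. EXAMPLES

**Example 5.1.** We show that (1.2) has no uniform jump bound, even for one fixed choice of parameters admitted in [6].

Let $H_1=H_2=C=Q=\mathbb R$, $A=D=S_i=I$, $\gamma=1$, $f\equiv1$ and $F_2=0$. For $\lambda>0$, let $F_1(x,y)=\lambda x(y-x)$. Choose
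$$x_1=0,\qquad\theta_n=0,\qquad\alpha_n=\tfrac1{n+1},\qquad\beta_n=\tfrac12,\qquad s_n=1.$$
Let $r_n=n^2$ when $n$ is a power of $8$, and $r_n=1$ otherwise. Then $\hat x=0$ and $|Gx_1|=|G\hat x|=1$ for every $\lambda$. The scheme becomes
$$x_{n+1}=\frac1{n+1}+\frac n{n+1}\cdot\frac{x_n}{1+\lambda r_n}\in[0,1].$$

When $r_n=1$, we have $(n+1)(1-x_{n+1})\le n(1-x_n)+\lambda n$. Summing over $8^{j-1}<n<8^j$ gives, for $j\ge2$,
$$1-x_{8^j}\le\tfrac9{64}+\tfrac12\lambda8^j.$$
The recursion also gives
$$x_{8^j+1}\le\tfrac1{65}+\frac1{1+\lambda8^{2j}}.$$
Take $\lambda=8^{-2J}$ with $J\ge2$. For $J+1\le j\le2J-1$, we get $x_{8^j}\ge3/4$ and $x_{8^j+1}\le1/4$. So $J_{1/2}(x)\ge J-1$, which is unbounded as $\lambda\to0$. On the same problems, Theorem 3.1 bounds the jumps of Algorithm 3.1 independently of $\lambda$.

**Example 5.2.** Let $D=I$ and $\gamma=1$ in $\ell_2$. By Theorems 3.1 and 3.2, the optimal worst-case number of $\varepsilon$-jumps of a convergent sequential method has the following orders.

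| Contraction constant $\rho$ | $1/2$ | $1/\sqrt2$ | $\sqrt3/2$ |
|---|---|---|---|
| Optimal order | $\varepsilon^{-3}$ | $\varepsilon^{-4}$ | $\varepsilon^{-6}$ |

The exponent tends to the classical value $2$ as $\rho\to0$, and to infinity as $\rho\to1$.

## 6. CONCLUSION

For the problem of [6], we obtained strong convergence together with a uniform bound on the number of $\varepsilon$-jumps, using an inertial algorithm that does not need $\|A\|$. For self-adjoint $D$, the bound has order $\varepsilon^{-\pi/\arccos(\gamma\rho/\bar\gamma)}$, and no convergent sequential method has a better worst-case order in $\ell_2$. The bound counts the jumps but does not say when the last one occurs, which Remark 3.2 shows to be impossible in general.

## REFERENCES

[1] E. Blum, W. Oettli, From optimization and variational inequalities to equilibrium problems, Math. Student 63 (1994), 123–145.

[2] K.R. Kazmi, S.H. Rizvi, Iterative approximation of a common solution of a split equilibrium problem, a variational inequality problem and a fixed point problem, J. Egypt. Math. Soc. 21 (2013), 44–51.

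[3] A. Moudafi, Viscosity approximation methods for fixed-points problems, J. Math. Anal. Appl. 241 (2000), 46–55.

[4] H.K. Xu, Viscosity approximation methods for nonexpansive mappings, J. Math. Anal. Appl. 298 (2004), 279–291.

[5] G. Marino, H.K. Xu, A general iterative method for nonexpansive mappings in Hilbert spaces, J. Math. Anal. Appl. 318 (2006), 43–52.

[6] T.O. Alakoya, A.O.-E. Owolabi, O.T. Mewomo, An inertial algorithm with a self-adaptive step size for a split equilibrium problem and a fixed point problem of an infinite family of strict pseudo-contractions, J. Nonlinear Var. Anal. 5 (2021), 803–829.

[7] Sharp vanishing-resolvent thresholds for viscosity equilibrium and split fixed-point iterations, arXiv:2612.09454 (2026).

[8] E. Sulaver, Strong viscosity convergence and weight-dependent rates for countable W-mapping systems, arXiv:2612.42517.

[9] U. Kohlenbach, On quantitative versions of theorems due to F.E. Browder and R. Wittmann, Adv. Math. 226 (2011), 2764–2795.

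[10] D. Körnlein, Quantitative strong convergence for the hybrid steepest descent method, preprint (2016).

[11] U. Kohlenbach, P. Pinto, Quantitative translations for viscosity approximation methods in hyperbolic spaces, J. Math. Anal. Appl. 507 (2022), 125823.

[12] U. Kohlenbach, P. Safarik, Fluctuations, effective learnability and metastability in analysis, Ann. Pure Appl. Logic 165 (2014), 266–304.

[13] R.L. Jones, I.V. Ostrovskii, J.M. Rosenblatt, Square functions in ergodic theory, Ergodic Theory Dynam. Systems 16 (1996), 267–305.

[14] J. Avigad, J. Rute, Oscillation and the mean ergodic theorem for uniformly convex Banach spaces, Ergodic Theory Dynam. Systems 35 (2015), 1009–1027.

[15] M. Feischl, Inf-sup stability implies quasi-orthogonality, Math. Comp. 91 (2022), 2059–2094.

[16] F.E. Browder, Convergence of approximants to fixed points of nonexpansive nonlinear mappings in Banach spaces, Arch. Rational Mech. Anal. 24 (1967), 82–90.

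[17] R.E. Bruck, A strongly convergent iterative solution of $0\in U(x)$ for a maximal monotone operator $U$ in Hilbert space, J. Math. Anal. Appl. 48 (1974), 114–126.

[18] J. Diakonikolas, Halpern iteration for near-optimal and parameter-free monotone inclusion and strong solutions to variational inequalities, arXiv:2002.08872 (2020).

[19] B. O'Donoghue, E. Candès, Adaptive restart for accelerated gradient schemes, Found. Comput. Math. 15 (2015), 715–732.

[20] A. Böttcher, B. Silbermann, Introduction to Large Truncated Toeplitz Matrices, Springer, New York, 1999.

[21] H. Zhou, Convergence theorems of fixed points for $k$-strict pseudo-contractions in Hilbert spaces, Nonlinear Anal. 69 (2008), 456–462.

[22] P.L. Combettes, S.A. Hirstoaga, Equilibrium programming in Hilbert spaces, J. Nonlinear Convex Anal. 6 (2005), 117–136.
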